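\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Number of Integrators and the Complexity of Flatness by Pure Prolongation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control system is flat by pure prolongation if it becomes static feedback linearizable once chains of integrators are placed in front of its inputs. This class has been proposed as a computationally tractable part of differential flatness. We determine how long the chains may have to be and how hard they are to find. Systems are analytic, have independent inputs, and are considered at generic points.

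With $n$ states and $m$ inputs, $n>m\geq 2$, a minimal linearizing prolongation uses at most $(m-1)(2n-2)$ integrators, and this bound is attained. For affine systems the bound is $(m-1)(2n-3)$. It is attained when $n\geq m+2$, and by driftless systems if moreover $m\geq3$. Deciding flatness by pure prolongation is NP-hard, even for flat driftless systems with $2m$ or $2m-1$ states in which one vector field is quadratic and the others are constant. For polynomial systems of size $N$, a randomized exhaustive search takes time $N^{O(m)}$. Under the Exponential Time Hypothesis (its randomized form, for randomized algorithms), the exponent must grow linearly with $m$. Finally, computing the least dimension of a linearizing compensator is NP-hard even when arbitrary dynamic feedback is allowed.
\end{abstract}

\section{Introduction}
\label{introduction}

Whether a nonlinear system can be brought to Brunovsk\'y form by a diffeomorphism and a static feedback is decided by a short list of involutivity tests (\cite{JR}, \cite{HSM}). No comparable test is known for dynamic feedback linearization (\cite{CLM}) or for differential flatness (\cite{FLMR}). Complete answers exist in special situations, such as driftless systems with two inputs (\cite{MR}) and affine systems that need a single integrator (\cite{NR}).

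The simplest dynamic feedback is a pure prolongation of order $\bj=(j_1,\dots,j_m)$, which places $j_i$ integrators in front of the $i$-th input. Here the only unknown is a vector of integers. Sluis and Tilbury (\cite{ST}) bounded the number of integrators that has to be considered and showed that their bound is sharp for two inputs. Franch and Fossas (\cite{FF}) gave further bounds for several inputs. To our knowledge, sharpness has not been established for $m\geq3$. Prolongations of suitably transformed inputs have been studied recently in (\cite{HGS}).

These bounds reduce the problem to a finite but very large search, and later work has tried to avoid that search. L\'evine (\cite{L}) characterized the linearizing orders by means of distributions on the original state space, and proposed an algorithm for finding a minimal one. L\'evine and Franch (\cite{LF}) applied it to driftless systems with $m$ inputs and $2m$ or $2m-1$ states. They obtained simple bracket conditions, stated as necessary and sufficient for $m=3$. For general $m$ their conditions are sufficient, and assume that $m-1$ of the input vector fields span an involutive distribution. It is natural to ask whether a simple necessary and sufficient test exists for every $m$, at least in that setting.

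We show that no such test runs in polynomial time unless $\mathrm{P}=\mathrm{NP}$, and we determine the size of the search. The results, all valid at generic points, are the following.
\begin{itemize}
\item A minimal linearizing order of an analytic system with $n\geq2$ states has one zero entry, and all its entries are at most $2n-2$, or $2n-3$ in the affine case. The other $m-1$ entries can be forced to reach the bound simultaneously: for $n>m\geq2$ in general, and for $n\geq m+2$ among affine systems ($m\geq2$) and driftless systems ($m\geq3$). See Theorems \ref{upper} and \ref{sharp}.
\item If auxiliary inputs are allowed, the linearizing orders of a flat quadratic system can reproduce any prescribed finite set (Corollary \ref{universal}).
\item Flatness by pure prolongation is NP-hard in the setting of (\cite{LF}): $2m$ or $2m-1$ states, no drift, and $m-1$ commuting input fields (Theorem \ref{nphard}).
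\item For polynomial systems of size $N$ with $m$ inputs, randomized time $N^{O(m)}$ suffices. Under the Exponential Time Hypothesis, an exponent proportional to $m$ is necessary (Theorem \ref{eth}).
\item Finding the least dimension of an arbitrary linearizing dynamic compensator is NP-hard for driftless systems with fewer than $2m$ states (Theorem \ref{dynamic}). This quantity does not depend on the choice of inputs.
\end{itemize}

Many problems of control theory are known to be NP-hard (\cite{BT}), but we know of no earlier lower bound for pure prolongations. Two ideas are borrowed from complexity theory. One is the passage from satisfiability to sums of $k$ numbers taken from long lists (\cite{PW}). The other is the correspondence between independent sets of a graph and isotropic subspaces of alternating forms (\cite{BCGQS}).

Section \ref{background} fixes the notation and recalls L\'evine's criterion. Section \ref{bounds} is devoted to the number of integrators. Section \ref{prescribed} constructs systems with prescribed linearizing orders, and Section \ref{complexity} derives the complexity results. Two technical proofs are placed in the appendix, after the conclusions.

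\section{Mathematical Background}
\label{background}

We consider systems
\begin{equation}\label{sys}
\Sigma:\quad \dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $f$ is real analytic on a connected open set and $\partial f/\partial u$ has rank $m$ at generic points. The system is \emph{affine} if $f=g_0(x)+\sum_i u_ig_i(x)$, and \emph{driftless} if in addition $g_0=0$. It is \emph{quadratic} if $f$ is a polynomial of degree at most two in $(x,u)$. It is \emph{flat} if, locally, there are $m$ functions $y$ of $x$ and finitely many derivatives of $u$ such that $x$ and $u$ are functions of finitely many derivatives of $y$.

For $\bj\in\N^m$, the prolongation $\Sigma^{(\bj)}$ has the states $x$ and $u_i^{(r)}$, $0\leq r<j_i$, and the inputs $u_i^{(j_i)}$. We write $|\bj|=\sum_i j_i$ and $\1=(1,\dots,1)$.

\begin{definition}
The order $\bj\in\N^m$ is \emph{linearizing} if, near some point, a diffeomorphism and a regular static feedback transform $\Sigma^{(\bj)}$ into $m$ chains of integrators. It is \emph{minimal} if no other linearizing order is componentwise smaller. The system is \emph{flat by pure prolongation}, or P$^2$-flat, if it has a linearizing order.
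\end{definition}

Let $K$ be the field of quotients of functions that are analytic in $(x,u)$ and polynomial in $\dot u,\ddot u,\dots$. Put
\[
\partial_{i,r}=\frac{\partial}{\partial u_i^{(r)}},\qquad
D=\sum_{k}f_k\frac{\partial}{\partial x_k}+\sum_{i,r}u_i^{(r+1)}\partial_{i,r}.
\]
Elements of $K^n$ are regarded as vector fields in $x$ that depend on the parameters $u_i^{(r)}$. Their brackets are taken with respect to $x$, and their spans over $K$. Define
\begin{equation}\label{b}
Tb=\frac{\partial f}{\partial x}\,b-Db,\qquad b_{i,1}=\frac{\partial f}{\partial u_i},\qquad b_{i,l+1}=Tb_{i,l},
\end{equation}
and, for $\ba\in\Z^m$,
\[
\Delta(\ba)=\spn\{\,b_{i,l}\mid 1\leq i\leq m,\ 1\leq l\leq a_i\,\}.
\]
We call $\ba$ \emph{admissible} if $\Delta(\ba)$ is involutive and is stable under every $\partial_{i,r}$ with $r\geq\max(0,-a_i)$. Both conditions can be checked on generators. Let $J(\Sigma)$ be the set of $\bj\in\Z^m$ such that $k\1-\bj$ is admissible for all $k\in\Z$ and $\Delta(k\1-\bj)=K^n$ for large $k$. When $\bj$ is understood we write $\Delta_k=\Delta(k\1-\bj)$.

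The following is L\'evine's criterion (\cite{L}; see also \cite[Theorem 2]{LF}) at generic points.

\begin{thm}\label{criterion}
An order $\bj\in\N^m$ is linearizing if, and only if, $\bj\in J(\Sigma)$. In that case $\Sigma^{(\bj)}$ is linearizable near every point of a dense open set.
\end{thm}

Since our notation differs, we recall the reason. Let $F$ be the vector field of $\Sigma^{(\bj)}$ on the space of its states and inputs. Put $G_0=\spn\{\partial_{i,j_i}\}$ and $G_{k+1}=G_k+[G_k,F]$. The classical test (\cite[Chapter 6]{NVdS}) asks that the $G_k$ be involutive, of constant rank, and eventually of full rank. As long as $G_k$ is involutive, $F$ can be replaced by $D$ in this recursion, modulo the $\partial_{i,r}$ with $r>j_i$. The relations
\[
[\partial_{i,r+1},D]=\partial_{i,r},\qquad [\partial_{i,0},D]=b_{i,1},\qquad [b_{i,l},D]=b_{i,l+1}
\]
then give by induction
\[
G_k=\Delta_k\oplus\spn\{\partial_{i,r}\mid \max(0,j_i-k)\leq r\leq j_i\}.
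\]
This distribution does not depend on the $u_i^{(r)}$ with $r>j_i$, so it is involutive exactly when $k\1-\bj$ is admissible.

By definition, $J(\Sigma)$ is invariant under translation by $\1$. In particular, every minimal order has a zero entry.

\begin{lem}\label{factor}
Suppose that some of the equations of $\Sigma$ form a system $\Sigma'$, involving only part of the states and the inputs $u_i$, $i\in I$. If $\bj\in J(\Sigma)$, then $(j_i)_{i\in I}\in J(\Sigma')$. For systems with disjoint states and inputs, $J(\Sigma'\times\Sigma'')=J(\Sigma')\times J(\Sigma'')$.
\end{lem}

\begin{proof}
By \eqref{b}, the projection onto the states of $\Sigma'$ sends $b_{i,l}$ to the corresponding field of $\Sigma'$ if $i\in I$, and to zero otherwise. On these fields it commutes with brackets and with the $\partial_{i,r}$. Hence admissibility and full rank pass to $\Sigma'$. For a product, the converse holds because a product of Brunovsk\'y forms is a Brunovsk\'y form.
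\end{proof}

In complexity statements, $f$ is a polynomial with rational coefficients. It is given by its list of monomials, with coefficients in binary and degrees in unary, and $N$ denotes the length of this description. The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$. Its randomized form makes the same assertion about algorithms with bounded error.

\section{The optimal number of integrators}
\label{bounds}

\subsection{Upper bound}

As in (\cite{ST}, \cite{FF}), the idea is to shorten a prolongation that is too long. We count the places at which a shortening can fail.

\begin{thm}\label{upper}
Let $n\geq2$, and let $\epsilon=1$ if the system \eqref{sys} is affine and $\epsilon=0$ otherwise. Every minimal linearizing order satisfies
\[
\min_i j_i=0,\qquad \max_i j_i\leq 2n-2-\epsilon,\qquad |\bj|\leq(m-1)(2n-2-\epsilon).
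\]
\end{thm}

\begin{proof}
We begin with two observations. First, by induction on $l$,
\begin{equation}\label{order}
\partial_{p,r}\,b_{i,l}=0\qquad\text{for all $p$ and all } r\geq l-\epsilon .
\end{equation}
Second, a subspace $W\subset K^n$ with $TW\subset W$ is stable under all the $\partial_{p,r}$. Indeed, it is stable for large $r$, and the identity $\partial_{p,r}=T\partial_{p,r+1}-\partial_{p,r+1}T$ allows a downward induction.

Let $\bj$ be linearizing. Call $k$ \emph{unstable} if $T\Delta_k\not\subset\Delta_k$. Since $\Delta_k=0$ for $k\leq0$ and $\Delta_k=K^n$ for large $k$, the unstable integers form finitely many maximal runs $[k_0+1,k_0+\ell]$, with $k_0\geq0$ and $\ell\geq1$.

We have $T\Delta_k\subset\Delta_{k+1}$. Hence $\Delta_k\neq\Delta_{k-1}$ for $k=k_0+2,\dots,k_0+\ell+1$. The same holds for $k=k_0+1$, because $k_0$ is not unstable. These values of $k$ are distinct for distinct runs, so $\sum(\ell+1)\leq n$. Consequently the intervals
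\begin{equation}\label{blocked}
[\,k_0+1,\ k_0+2\ell-\epsilon\,],
\end{equation}
one for each run, cover at most $2n-2-\epsilon$ integers. They cover all the unstable ones.

Suppose that $\max_i j_i>2n-2-\epsilon$. Choose $h\in[1,\max_ij_i]$ outside the intervals \eqref{blocked}, and set
\[
j_i'=j_i\quad\text{if } j_i<h,\qquad j_i'=j_i-1\quad\text{if } j_i\geq h .
\]
We show that $\bj'$ is linearizing, so that $\bj$ is not minimal.

Let $k\geq h$. The space $\Delta_h$ is stable under $T$, so it contains all the $b_{i,l}$ with $j_i<h$. Therefore $\Delta(k\1-\bj')=\Delta_{k+1}$. Since $k\1-\bj'\leq(k+1)\1-\bj$, the vector $k\1-\bj'$ is admissible. The rank condition follows as well.

Let $k<h$. Then $\Delta(k\1-\bj')=\Delta_k$, and the only new requirement is stability under some $\partial_{p,r}$ with $r\geq h-1-k$. If $k$ is not unstable, this is our second observation. Otherwise $k$ lies in a run $[k_0+1,k_0+\ell]$. The space $\Delta_{k_0}$ is stable under all the $\partial_{p,r}$ and contains all the $b_{i,l}$ with $j_i<k_0$. Thus $\Delta_k$ is spanned by $\Delta_{k_0}$ and by fields $b_{i,l}$ with $l\leq k-k_0$. As $h>k$ lies outside \eqref{blocked},
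\[
r\geq h-1-k\geq k_0+2\ell-\epsilon-k\geq k-k_0-\epsilon,
\]
and \eqref{order} gives the required stability.
\end{proof}

\subsection{Systems that attain the bound}

\begin{thm}\label{sharp}
In each of the following cases there is a quadratic system with $n$ states and $m$ inputs whose only minimal linearizing order is $(0,d,\dots,d)$:
\begin{enumerate}
\item $n>m\geq2$ and $d=2n-2$;
\item $n\geq m+2$ and $d=2n-3$, the system being affine, with $m\geq2$;
\item $n\geq m+2$ and $d=2n-3$, the system being driftless, with $m\geq3$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis and let $S$ be the shift matrix, with $Se_l=e_{l+1}$ and $Se_n=0$.

\emph{Case 1.} Take
\[
\dot x=Sx+\sum_{p=1}^m u_pe_p+\sum_{p=2}^m u_p(u_1+u_p)\,e_n .
\]
With $\sigma=u_2+\dots+u_m$, we have
\[
b_{1,l}=e_l+(-1)^{l-1}\sigma^{(l-1)}e_n\quad(l\leq n),\qquad
b_{p,1}=e_p+(u_1+2u_p)e_n\quad(p\geq2).
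\]
For $\bj=(0,d,\dots,d)$ and $k\leq n-1$, the generators $b_{1,1},\dots,b_{1,k}$ of $\Delta_k$ depend only on derivatives of $\sigma$ of order less than $k\leq d-k$. Also $\Delta_n=K^n$. Hence this order is linearizing.

Conversely, let $\bj$ be linearizing with $\min_ij_i=0$. If $j_p=0$ for some $p\geq2$, then $\partial_{p,0}b_{p,1}=2e_n$ lies in $\Delta_1$, which is impossible since $m<n$. So $j_1=0$ and $h=\min_{p\geq2}j_p\geq1$. Choose $p$ with $j_p=h$. If $h\leq2n-3$, the integer $k=\lceil (h+1)/2\rceil$ satisfies $k\leq\min(h,n-1)$ and $k-1\geq h-k$. Then $\partial_{p,k-1}b_{1,k}=\pm e_n$ must lie in $\Delta_k=\spn\{b_{1,1},\dots,b_{1,k}\}$, which is false. Thus $h\geq 2n-2$.

\emph{Cases 2 and 3.} Take
\begin{equation}\label{bilinear}
g_1=c_1,\qquad g_p=A_px+c_p\quad(p\neq1),
\end{equation}
with constant matrices $A_p$ and vectors $c_p$. In case 2 the index $p=0$ denotes the drift, and $u_0=1$. In case 3 this index is absent. Note that $b_{i,2}=\sum_ru_r[g_i,g_r]$. We claim that, for generic $A_p$ and $c_p$, each of the following families is independent over $K$:
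\begin{enumerate}
\item[(a)] $g_1,\dots,g_m,\ [g_i,g_q],\ b_{i,2}$, for distinct $i,q\in\{1,\dots,m\}$;
\item[(b)] $g_i,\ b_{i,2},\ [g_i,b_{i,2}]$, for $i\geq2$;
\item[(c)] $b_{1,1},\dots,b_{1,n}$, and also $b_{1,1},\dots,b_{1,n-1},A_pc_1$, for $p\geq2$.
\end{enumerate}
Each assertion says that some minor is a nonzero polynomial, so one example for each is enough. We evaluate at $x=0$ and constant inputs, and set to zero all data not mentioned.

For (a), choose a third index $r\notin\{i,q\}$, with $r=0$ in case 2. Put $u_r=1$ and $c_p=e_p$ for $1\leq p\leq m$. The values of $[g_i,g_q]$ and $[g_i,g_r]$ involve different columns of the matrices, and can be made equal to $e_{m+1}$ and $e_{m+2}$. For (b), put $u_1=1$, $c_1=c_i=e_1$ and $A_i=S$, which gives $e_1,-e_2,e_3$. For (c), choose $r\notin\{1,p\}$, with $r=0$ in case 2, and put $u_r=1$, $A_r=S$, $c_1=e_1$ and $A_pe_1=e_n$. This proves the claim.

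Fix generic data. The fields $b_{1,l}$ depend neither on $x$ nor on $u_1$ and its derivatives. For $k\leq n-1$ we have $d-k\geq k-1$. So \eqref{order} and (c) show that $(0,d,\dots,d)$ is linearizing.

Conversely, let $\bj$ be linearizing with $j_i=0$. If $j_q=0$ for some $q\neq i$, then $[g_i,g_q]\in\Delta_1$, contrary to (a). Therefore $\Delta_2\subset\spn\{g_1,\dots,g_m,b_{i,2}\}$. If $j_q\leq2$ for some $q\neq i$, then $[g_i,g_q]=\partial_{q,0}b_{i,2}\in\Delta_2$, again contrary to (a). Hence $\Delta_2=\spn\{g_i,b_{i,2}\}$, and (b) forces $i=1$.

Let $h=j_p=\min_{q\geq2}j_q\geq3$. If $h\leq2n-4$, the integer $k=\lceil h/2\rceil+1$ satisfies $k\leq\min(h,n-1)$ and $k-2\geq h-k$. Then $\partial_{p,k-2}b_{1,k}=\pm A_pc_1$ must lie in $\spn\{b_{1,1},\dots,b_{1,k}\}$, contrary to (c). Thus $h\geq2n-3$.
\end{proof}

{\bf Remark:} For three inputs, generic driftless systems \eqref{bilinear} with five and six states have the minimal orders $(0,7,7)$ and $(0,9,9)$. By (a), no two input fields span an involutive distribution, and $\spn\{g_1,g_2,[g_2,g_1],[g_3,g_1]\}$ has rank $4$ for every numbering of the inputs. In this situation, Theorems 3 and 4 of (\cite{LF}) state that rank $3$ is necessary for P$^2$-flatness. The necessity assertions in the second parts of those theorems therefore do not hold. The examples have no bearing on the sufficiency assertions.

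\section{Systems with prescribed linearizing orders}
\label{prescribed}

\subsection{Three elementary systems}

\begin{lem}\label{elementary}
The following quadratic systems are P$^2$-flat and have the stated properties.
\begin{enumerate}
\item[(A)] Let $(A,B)$ be a controllable pair, where $B$ has independent columns $B_1,\dots,B_s$, and let $v$ be a constant vector. For the system
\[
\dot x_0=u_0,\qquad \dot x=Ax+\sum_{p=1}^su_pB_p+u_0^2\,v,
\]
we have $\bj\in J$ if, and only if, $v\in\spn\{A^lB_p\mid 0\leq l\leq j_0-j_p\}$.
\item[(B)] For the system $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot z=x_1u_2$, we have $\bj\in J$ if, and only if, $j_1\neq j_2$.
\item[(C)] Let $L\geq1$ and consider the system
\[
w_1^{(L)}=u_1,\qquad w_2^{(L)}=u_2,\qquad \dot z=u_3+u_1u_2 .
\]
If $j_3-j_1\leq L$ and $j_3-j_2\leq L$, then $\bj\in J$ if, and only if, $2j_3\leq j_1+j_2$.
\end{enumerate}
\end{lem}

\begin{proof}
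In all three cases $\Delta(\ba)$ has full rank for large $\ba$. Write $\ba=k\1-\bj$.

(A) We have $b_{p,l}=A^{l-1}B_p$ for $p\geq1$ and $b_{0,1}=\partial/\partial x_0+2u_0v$. For $l\geq2$, the field $b_{0,l}$ lies in $\spn\{v,\dots,A^{l-1}v\}$. When $a_0=1$ we have $a_p=j_0-j_p+1$, and stability under $\partial_{0,0}$ gives the stated condition. Conversely, assume the condition. For $a_0\geq1$, the vectors $v,\dots,A^{a_0-1}v$ are combinations of the $b_{p,l}$ with $p\geq1$ and $l\leq a_p$. So every $\Delta(\ba)$ is spanned by constant fields.

(B) If $j_1=j_2$, the first nonzero distribution is not involutive. Otherwise it is spanned by one field independent of $u$. The later ones contain $\partial/\partial z$, so they are spanned by constant fields.

(C) Let $E_{i,l}=\partial/\partial w_i^{(L-l)}$ for $l\leq L$, and $E_{i,l}=0$ for $l>L$. Then
\[
b_{1,l}=E_{1,l}+(-1)^{l-1}u_2^{(l-1)}\frac{\partial}{\partial z},\qquad
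b_{2,l}=E_{2,l}+(-1)^{l-1}u_1^{(l-1)}\frac{\partial}{\partial z},
\]
while $b_{3,1}=\partial/\partial z$ and $b_{3,l}=0$ for $l\geq2$. All brackets vanish. If $a_3\geq1$, then $\Delta(\ba)$ is spanned by constant fields. If $a_3\leq0$, the hypothesis gives $a_1,a_2\leq L$, so $\partial/\partial z\notin\Delta(\ba)$. Admissibility then fails exactly when there is $l\in[1,a_1]$ with $l-1\geq-a_2$, or the same holds with the indices $1$ and $2$ exchanged. This is equivalent to $a_1+a_2\geq1$. The largest value of $a_1+a_2$ with $a_3\leq0$ is $2j_3-j_1-j_2$.
\end{proof}

The scalar case $A=0$, $B=v=1$ of (A) imposes the inequality $j_1\leq j_0$. We call this system a \emph{comparator}.

\subsection{Interconnection}

We now impose several such conditions on the same integers. Let $\Sigma_1,\dots,\Sigma_q$ be flat quadratic systems with disjoint states and inputs, and denote all their inputs by $\eta_1,\dots,\eta_m$. Attach to each index $p$ an integer unknown $t_{\nu(p)}$ and an integer offset $c_p$. Several indices may share an unknown, and we assume that every unknown is used.

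Let $\pi$ be a permutation whose cycles are the fibres of $\nu$, and put $\kappa_p=c_p+1+\max_r|c_r|\geq1$. The \emph{interconnection} $\Sigma$ consists of the equations of $\Sigma_1,\dots,\Sigma_q$ together with
\begin{equation}\label{tie}
\eta_p^{(\kappa_p)}=u_p+u_{\pi(p)}^2,\qquad p=1,\dots,m .
\end{equation}
The $\eta_p^{(l)}$ with $l<\kappa_p$ are now states, and the $u_p$ are the inputs.

\begin{lem}\label{interconnection}
The interconnection is flat and quadratic. The set $J(\Sigma)$ consists of the vectors $(t_{\nu(p)})_p$, where $t$ ranges over the integer vectors such that, for every $\alpha$,
\[
\big(t_{\nu(p)}+c_p\big)_{p\text{ an input index of }\Sigma_\alpha}\in J(\Sigma_\alpha).
\]
\end{lem}

\begin{proof}
The change of inputs $\tilde u_p=u_p+u_{\pi(p)}^2$ is invertible near $u=0$. It turns $\Sigma$ into a product of prolongations of the $\Sigma_\alpha$, so $\Sigma$ is flat.

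Let $\bj\in J(\Sigma)$ and let $C$ be a cycle of $\pi$. We apply Lemma \ref{factor} to the equations \eqref{tie} with $p\in C$. Let $P\subset C$ be the set on which $j_p$ takes its least value in $C$, and put $E_p=\partial/\partial\eta_p^{(\kappa_p-1)}$. The first nonzero distribution of this subsystem is spanned by the fields
\[
E_p+2u_pE_{\pi^{-1}(p)},\qquad p\in P .
\]
It is stable under $\partial_{p,0}$ for $p\in P$, so it contains $E_{\pi^{-1}(p)}$ and $E_p$ for all $p\in P$. Its dimension is at most $\#P$. Hence $\pi^{-1}(P)\subset P$, and $P=C$. This shows that $j_p=t_{\nu(p)}$ for some $t$.

Now let $\bj$ be any vector of that form, translated so as to be nonnegative. Since $\bj$ is constant on the cycles, the change $u\mapsto\tilde u$ extends to a local static feedback equivalence between $\Sigma^{(\bj)}$ and the product of the $\Sigma_\alpha$ prolonged to the orders $\kappa_p+j_p$. These orders differ from $t_{\nu(p)}+c_p$ by a common constant. Theorem \ref{criterion} and Lemma \ref{factor} complete the proof.
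\end{proof}

\subsection{Encoding an additive equation}

The next construction stores long lists of numbers in the states of a system, using only a fixed number of inputs for each list.

\begin{thm}\label{realization}
Let $R\geq2$, and let $s_1,\dots,s_k$ be maps from $\{0,\dots,R\}$ to $\Z$. In time polynomial in the length of these lists, one can construct a flat quadratic system with $13k+1$ inputs and $O(kR)$ states which is P$^2$-flat if, and only if, the equation
\begin{equation}\label{sum}
s_1(i_1)+\dots+s_k(i_k)=0
\end{equation}
has a solution. If the $s_p$ are injective, the inputs can be numbered so that $\bj\mapsto(j_0-j_1,\dots,j_0-j_k)$ is a bijection from $J/\Z\1$ onto the set of solutions.
\end{thm}

\begin{proof}
Let $V$ be the space of real polynomials of degree at most $R$ in a variable $\theta$, with the Bernstein basis
\[
\beta_i=\binom Ri\theta^i(1-\theta)^{R-i},\qquad 0\leq i\leq R,\qquad\sum_i\beta_i=1 .
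\]
For $0\leq a\leq R+1$, the derivatives of $(1-\theta)^R$ of order less than $a$ span the multiples of $(1-\theta)^{R-a+1}$ in $V$. This is the span of the $\beta_i$ with $i<a$. In the same way, the derivatives of $\theta^R$ of order less than $a'$ span the same space as the $\beta_i$ with $i>R-a'$.

Let $W$ be the quotient of $V^k$ by the $k$-tuples of constants with zero sum. It has dimension $kR+1$, and $d/d\theta$ induces an endomorphism $A$ of $W$. Let $B_p$ and $B_p'$ be the classes of $(1-\theta)^R$ and $\theta^R$ placed in the $p$-th factor. These $2k$ vectors are independent because $R\geq2$, and they form a controllable pair with $A$. Let $v$ be the class of $(v_1,\dots,v_k)$, where
\[
v_p=\sum_is_p(i)\beta_i .
\]
Suppose that
\begin{equation}\label{range}
a_p\geq0,\qquad a_p'\geq0,\qquad a_p+a_p'\leq R\qquad(1\leq p\leq k).
\end{equation}
The relation
\begin{equation}\label{member}
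v\in\spn\{A^lB_p,\ A^{l'}B_p'\mid 1\leq p\leq k,\ 0\leq l<a_p,\ 0\leq l'<a_p'\}
\end{equation}
holds exactly when there are constants $\gamma_p$ with zero sum such that the Bernstein coefficients of $v_p-\gamma_p$ vanish on the nonempty interval $[a_p,R-a_p']$. Those coefficients are $s_p(i)-\gamma_p$. So \eqref{member} says that each $s_p$ is constant on $[a_p,R-a_p']$ and that these constants add up to zero.

It follows that \eqref{range} and \eqref{member} have a common solution if, and only if, \eqref{sum} has one. If the $s_p$ are injective, the solutions correspond bijectively through $a_p=i_p$ and $a_p'=R-i_p$.

It remains to impose these conditions by Lemma \ref{interconnection}. Take unknowns $t_0,t_p,t_p'$, and write $a_p=t_0-t_p$ and $a_p'=t_0-t_p'$. Interconnect the following systems.
\begin{itemize}
\item For each $p$, four comparators, imposing $t_p\leq t_0\leq t_p+R$ and $t_p'\leq t_0\leq t_p'+R$.
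\item For each $p$, one system (C) with $L=R$, whose inputs receive the orders $(t_p+R,\,t_p',\,t_0)$. The comparators guarantee its hypothesis, so it imposes $a_p+a_p'\leq R$.
\item One system (A) built from $A$, the $B_p,B_p'$, and $v$. Its input $u_0$ receives the order $t_0$, and the inputs of $B_p$ and $B_p'$ receive $t_p+1$ and $t_p'+1$. It imposes \eqref{member}.
\end{itemize}
There are $8k+3k+(2k+1)$ inputs. The offsets lie between $0$ and $R$, so there are $O(kR)$ states. In the monomial basis of $W$, all coefficients are integers computable in polynomial time. For the last assertion, give the numbers $0,\dots,k$ to inputs attached to $t_0,\dots,t_k$.
\end{proof}

\begin{cor}\label{universal}
For every finite set $X\subset\N^r$ there is a flat quadratic system with $13r+14$ inputs such that $\bj\mapsto(j_0-j_1,\dots,j_0-j_r)$ is a bijection from $J/\Z\1$ onto $X$.
\end{cor}

\begin{proof}
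Choose $R\geq\max(2,\#X)$ with $X\subset[0,R]^r$, and let $k=r+1$. Put $s_p(i)=i(R+1)^{p-1}$ for $p\leq r$. Choose an injective $s_k$ that takes all the values $-\sum_{p\leq r}s_p(i_p)$ with $(i_1,\dots,i_r)\in X$, and whose other values are positive. By uniqueness of expansions in base $R+1$, the solutions of \eqref{sum} project bijectively onto $X$.
\end{proof}

\section{Complexity for Driftless Systems}
\label{complexity}

Let $\Sigma$ be a polynomial system with $n$ states and $m$ inputs. Its prolongation of order $(3,\dots,3)$ has the form $\dot\xi=F(\xi)+\sum_pu_pg_p$, where the $g_p$ are coordinate vector fields. We associate with it the driftless system
\begin{equation}\label{hat}
\widehat\Sigma:\qquad\dot x_0=u_0,\qquad\dot\xi=u_0F(\xi)+\sum_{p=1}^mu_pg_p ,
\end{equation}
which has $n+3m+1$ states and $m+1$ inputs. If $\Sigma$ is quadratic, one vector field of $\widehat\Sigma$ is quadratic and the others are constant.

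\begin{lem}\label{nodrift}
The system $\widehat\Sigma$ is P$^2$-flat if, and only if, $\Sigma$ is. If $\Sigma$ is flat, so is $\widehat\Sigma$.
\end{lem}

This lemma is proved in the appendix.

\subsection{Systems with $m$ inputs and $2m$ or $2m-1$ states}

\begin{thm}\label{nphard}
It is NP-hard to decide whether a driftless system $\dot x=\sum_{i=1}^mu_ig_i(x)$ with $2m$ states is P$^2$-flat, when $m$ is part of the data. This remains true for systems that are known to be flat, in which $g_1,\dots,g_{m-1}$ are coordinate vector fields and $g_m$ has degree at most two and coefficients in $\{0,1\}$. The same holds with $2m-1$ states.
\end{thm}

\begin{proof}
We reduce from 3-colourability (\cite{GJ}). Given a graph, take an unknown $t_0$ and an unknown $t_v$ for each vertex $v$. Impose $t_0\leq t_v\leq t_0+2$ by comparators, and impose $t_v\neq t_w$ for each edge $\{v,w\}$ by a system (B). By Lemma \ref{interconnection}, the interconnection $\Sigma$ is flat, and it is P$^2$-flat exactly when the graph is 3-colourable. Its coefficients are $0$ or $1$. By Lemma \ref{nodrift}, the same statements hold for $\widehat\Sigma$.

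The system $\widehat\Sigma$ has more than twice as many states as inputs. Adjoining a separate integrator $\dot y=w$ lowers $n-2m$ by one. It preserves flatness and, by Lemma \ref{factor}, does not affect P$^2$-flatness. We adjoin integrators until $n=2m$ or $n=2m-1$, and list the quadratic field last.
\end{proof}

\subsection{Systems with a fixed number of inputs}

\begin{thm}\label{eth}
\begin{enumerate}
\item For polynomial systems, P$^2$-flatness can be decided, and all minimal linearizing orders found, by a randomized algorithm with error probability at most $1/3$ and running time $(2n)^mN^{O(1)}$.
\item Assume ETH. There are constants $c>0$ and $m_0$ such that, for each fixed $m\geq m_0$, no deterministic algorithm decides P$^2$-flatness of $m$-input systems in time $O(N^{cm})$. This holds even for flat driftless systems with one quadratic and $m-1$ constant vector fields. Under the randomized form of ETH, it holds for randomized algorithms as well.
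\end{enumerate}
\end{thm}

\begin{proof}
The algorithm of part 1 tests every order allowed by Theorem \ref{upper}. The details are in the appendix.

For part 2, the sparsification lemma (\cite{IPZ}) allows us to measure a 3-SAT formula in ETH by its number of variables plus clauses. The standard reduction (\cite[Section 34.5]{CLRS}) turns it into a Subset Sum instance with linearly many integers, each of linear length. Hence, for some $\delta>0$, Subset Sum with $r$ integers of $O(r)$ bits cannot be decided in time $O(2^{\delta r})$.

Fix $m\geq15$ and put $k=\lfloor(m-2)/13\rfloor$, so that $m\leq27k$. Split the $r$ integers into $k$ groups of $\lceil r/k\rceil$ elements, adding zeros if needed. Let $R=2^{\lceil r/k\rceil}-1$, let $s_p$ list the subset sums of the $p$-th group, and subtract the target from $s_1$. The instance is solvable exactly when \eqref{sum} is.

Theorem \ref{realization} and Lemma \ref{nodrift} give a flat driftless system with $13k+2$ inputs that is P$^2$-flat exactly in that case. We adjoin separate integrators to reach $m$ inputs. The size of this system and the time needed to write it are $O(r^C2^{Cr/k})$, where $C$ is an absolute constant. An algorithm with running time $O(N^{cm})$ would therefore decide Subset Sum in time
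\[
r^{O(m)}\big(2^{Cr/k}+2^{27cCr}\big).
\]
This is a contradiction if $c<\delta/(27C)$ and $k>C/\delta$. All the reductions are deterministic, so the argument also applies to randomized algorithms.
\end{proof}

\subsection{Arbitrary dynamic feedback}

The interconnection \eqref{tie} can be undone by a static feedback, which a pure prolongation is not allowed to use. The problem of finding the smallest compensator is hard even without that restriction. A \emph{linearizing compensator of dimension $q$} is a system
\[
\dot w=\alpha(x,w,v),\qquad u=\beta(x,w,v),\qquad w\in\R^q,\quad v\in\R^m,
\]
such that the closed loop is locally static feedback equivalent to $m$ nonempty chains of integrators. It need not be endogenous.

Let $G$ be a graph with vertex set $\{1,\dots,r\}$ and a nonempty edge set $E$. Consider the driftless system
\begin{equation}\label{graph}
\begin{aligned}
&\dot x_i=u_i&&(0\leq i\leq r),\\
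&\dot x_e=u_e,\qquad\dot z_e=x_iu_k+x_eu_0&&(e=\{i,k\}\in E,\ i<k).
\end{aligned}
\end{equation}
It has $m=1+r+\#E$ inputs and $m+\#E<2m$ states. Let $\tau$ be the least size of a vertex cover of $G$.

\begin{thm}\label{dynamic}
The least dimension of a linearizing compensator for \eqref{graph} is $\tau+1$. It is attained by a pure prolongation with $\bj\in\{0,1\}^m$. Consequently, computing this least dimension is NP-hard, even for P$^2$-flat driftless systems with fewer than $2m$ states and vector fields of degree at most one.
\end{thm}

\begin{proof}
Prolong once the input $u_0$ and the inputs of a smallest vertex cover. The fields of the remaining inputs commute, so $\1-\bj$ is admissible. The space $\Delta_2$ contains all the input fields and all the $b_{e,2}=u_0\,\partial/\partial z_e$, so it has full rank. This order is therefore linearizing, and $|\bj|=\tau+1$.

Now take any linearizing compensator of dimension $q$, and let $F(x,w,v)$ be the closed loop vector field. The fields $\partial F/\partial v_i$ span an involutive distribution of rank $m$ on the $(x,w)$-space. It is annihilated by the forms
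\[
\omega_e=dz_e-x_i\,dx_k-x_e\,dx_0 ,
\]
since $\omega_e(F)=0$ for all $v$. By involutivity, the $d\omega_e$ vanish on it too.

At a given point, project this distribution onto the space $\R^m$ of the coordinates $x_i,x_e$. Since the $\omega_e$ vanish, the kernel of the projection has dimension at most $q$. The image $U$ thus has dimension at least $m-q$, and
\begin{equation}\label{isotropic}
dx_i\wedge dx_k+dx_e\wedge dx_0=0\quad\text{on }U,\qquad e=\{i,k\}\in E .
\end{equation}
Let $U_0=U\cap\ker dx_0$. Among the restrictions of $dx_1,\dots,dx_r$ to $U_0$, choose a basis of their span. By \eqref{isotropic}, no two of the chosen vertices are adjacent. Hence this span has dimension at most $r-\tau$.

If $U=U_0$, it follows that $\dim U\leq r-\tau+\#E$. Otherwise, contract \eqref{isotropic} with a vector of $U\setminus U_0$. This expresses each $dx_e$ on $U_0$ through $dx_1,\dots,dx_r$, so $\dim U\leq r-\tau+1\leq r-\tau+\#E$. In both cases $q\geq m-\dim U\geq\tau+1$. Finally, computing $\tau$ is NP-hard (\cite{GJ}).
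\end{proof}

\section{Conclusions}

At generic points, a minimal linearizing prolongation places at most $2n-2$ integrators on each input, or $2n-3$ for affine systems. In the ranges of Theorem \ref{sharp}, all inputs but one may need that many. Within this range of orders the search is hard. It is NP-hard for driftless systems with $2m$ or $2m-1$ states, and under ETH the exponent of its running time grows linearly with the number of inputs. Unless $\mathrm{P}=\mathrm{NP}$, sufficient conditions such as those of (\cite{LF}) cannot be completed to a necessary and sufficient test that runs in polynomial time for general $m$.

We have not shown that the problem belongs to NP, because our verification of a single order uses randomized identity testing. We have not treated prescribed singular points, nor determined the best bound for affine systems with $n=m+1$ or for driftless systems with two inputs.

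\section{Appendix: Proofs of Lemma \ref{nodrift} and of Theorem \ref{eth}, Part 1}

\begin{proof}[Proof of Lemma \ref{nodrift}]
Let $\Sigma_3$ be the prolongation of order $(3,\dots,3)$. By Theorem \ref{criterion} and translation invariance, $J(\Sigma_3)=J(\Sigma)$. Below, objects without a hat refer to $\Sigma_3$, objects with a hat refer to $\widehat\Sigma$, and $g_0=\partial/\partial x_0+F$.

Where $u_0\neq0$, put
\[
\tilde u_{p,r}=(u_0^{-1}\widehat D)^r(u_p/u_0).
\]
These functions can replace the $u_p^{(r)}$, $p\geq1$, as coordinates. We embed $K$ in $\widehat K$ by $u_p^{(r)}\mapsto\tilde u_{p,r}$, which amounts to using $x_0$ as time. Then $\widehat D=u_0D$ on $K$. In particular, a flat output of $\Sigma_3$, completed by $x_0$, is a flat output of $\widehat\Sigma$.

On vector fields in $\xi$ with coefficients in $K$ we also have $\widehat T=u_0T$. Hence
\[
\Delta'(\ba):=\spn_{\widehat K}\{\widehat b_{p,l}\mid p\geq1,\ 1\leq l\leq a_p\}=\widehat K\otimes_K\Delta(\ba).
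\]
The operator $\widehat\partial_{p,r}$ equals $u_0^{-r-1}\partial/\partial\tilde u_{p,r}$ plus a combination of the $\partial/\partial\tilde u_{p,r'}$ with $r'>r$. Therefore $\ba$ is admissible for $\Sigma_3$ exactly when
\begin{equation}\label{transfer}
\Delta'(\ba)\text{ is involutive and stable under }\widehat\partial_{p,r}\text{ for }p\geq1,\ r\geq\max(0,-a_p).
\end{equation}
Moreover,
\[
\widehat b_{0,2}=\sum_pu_p[g_0,g_p]=-\sum_p\frac{u_p}{u_0}\,\widehat b_{p,2}.
\]
So, for $l\geq2$, the field $\widehat b_{0,l}$ is a combination of the $\widehat b_{p,l'}$ with $p\geq1$ and $l'\leq l$. Whenever $a_0\leq\min_pa_p$, this gives
\begin{equation}\label{split}
\widehat\Delta(a_0,\ba)=\Delta'(\ba)\quad(a_0\leq0),\qquad
\widehat\Delta(a_0,\ba)=\Delta'(\ba)\oplus\widehat Kg_0\quad(a_0\geq1).
\end{equation}

Suppose that $\bj\in J(\Sigma_3)$, and choose $k_*$ such that $\Delta_{k_*}$ has full rank. Take $j_0$ very large. For $k\leq k_*$, the distribution \eqref{split} is $\Delta'(k\1-\bj)$, and its generators do not involve the $u_0^{(r)}$ with $r\geq j_0-k$. Admissibility then follows from \eqref{transfer}. For $k>k_*$ the distribution is $\ker dx_0$ or, for large $k$, the whole space. Thus $(j_0,\bj)\in J(\widehat\Sigma)$.

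Conversely, let $(j_0,\bj)\in J(\widehat\Sigma)$. For each $p\geq1$, the system \eqref{hat} contains the subsystem
\[
\dot x_0=u_0,\qquad\dot w_1=u_p,\qquad\dot w_2=u_0w_1,\qquad\dot w_3=u_0w_2 .
\]
If $j_0<j_p$, consider its distribution with $a_0=2$, for which $a_p\leq1$. It is spanned by $\partial/\partial w_2$, by
\[
\frac{\partial}{\partial x_0}+w_1\frac{\partial}{\partial w_2}+w_2\frac{\partial}{\partial w_3},
\]
and possibly by $\partial/\partial w_1$. It does not contain the bracket $\partial/\partial w_3$ of the first two fields, which contradicts Lemma \ref{factor}.

So $j_0\geq j_p$ for all $p$, and \eqref{split} applies for every $k$. It shows that $\Delta'(k\1-\bj)=\widehat\Delta_k\cap\ker dx_0$. This intersection inherits \eqref{transfer} from $\widehat\Delta_k$, and equals $\ker dx_0$ for large $k$. Hence $\bj\in J(\Sigma_3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eth}, part 1]
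The case $n=1$ is trivial. Otherwise, by Theorem \ref{upper}, it is enough to test the orders in $\{0,\dots,2n-2\}^m$. For each $i$, the spaces $\spn\{b_{i,1},\dots,b_{i,l}\}$ are stationary from $l=n$ on. The rank condition is therefore $\Delta(n\1)=K^n$. When it holds, admissibility of $k\1-\bj$ needs checking only for $1\leq k\leq3n$.

Each check compares two ranks over $K$. The first is that of the generators of $\Delta_k$. The second is obtained after adjoining their brackets and their required derivatives, among which only those with $r<3n$ can be nonzero. All entries are polynomials in $x,u,\dots,u^{(3n)}$ of degree $O(n\deg f)$.

These polynomials need not be expanded. To evaluate them at an integer point, compute the Taylor expansion to order $3n$ of the trajectory with these initial data, and apply \eqref{b} to truncated series, with $D=d/dt$. The same computation over $\mathbb Q[\varepsilon]/(\varepsilon^2)$ gives each first partial derivative. The numbers that occur are values of polynomials of degree $N^{O(1)}$ whose coefficients, over a common denominator, have $N^{O(1)}$ bits. So an evaluation at a point with coordinates of $N^{O(1)}$ bits takes polynomial time.

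There are $O(n(2n)^m)$ ranks to compute. For each of them, fix a nonzero minor of maximal size. By the Schwartz--Zippel lemma (\cite{Sch}), a random integer point with coordinates of $N^{O(1)}$ bits annihilates none of these minors with probability at least $2/3$. At such a point all the tests give the correct answer. The minimal orders are then extracted by one increasing pass through the box, recording at each point whether a linearizing order lies below it.
\end{proof}

\end{document}
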